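# The Exact Price of an Unknown Unimodal Shape in Multiscale Testing

Claude

*Autonomous unpublished manuscript*

**Keywords and phrases:** adaptivity, channel capacity, detection boundary, multiscale test, unimodality.

**Abstract.** A nonnegative signal of width $h$ is placed at an unknown location in Gaussian white noise. If its shape is given, the multiscale test of Dümbgen and Spokoiny detects it at the optimal energy $2\log(1/h)$ as $h\downarrow0$. We show that no test retains this constant when the signal is only known to be unimodal. The exact threshold is then $2\rho\log(1/h)$, where $\rho$ solves an equation involving the Shannon capacity of a Gaussian channel with monotone inputs, and $5/4<\rho\le2$. More generally, we find the threshold when the support has length at most $h^{1-\gamma}$, $0<\gamma\le1$, and one test attains it for all $\gamma$. Adaptation to a unimodal shape is free to first order if and only if the permitted length of the support is $h^{1-o(1)}$.

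## 1 Introduction

Consider the white noise model

$$Y(t)=\int_0^t f(x)\,dx+n^{-1/2}W(t),\qquad 0\le t\le1,$$

with $f\in L^1[0,1]$ and Brownian motion $W$, and the hypothesis $H_\le: f\le0$. Dümbgen and Spokoiny (1998, 2001) test it against signals $g=c\,\psi((\cdot-t)/h)$, where $\psi\ge0$ is a given function with compact support and bounded variation. Write $\|\cdot\|$ for the $L^2$-norm and call $n\|g\|^2$ the *energy* of $g$. By Theorem 3.2 of their 1998 paper, the critical energy as $h\downarrow0$ is $2\log(1/h)$, whether or not $h$ is known. The shape $\psi$, however, enters their test as its kernel. We ask how far this result extends when the knowledge of the shape is only qualitative.

A *bump* is a function $g:\mathbf R\to[0,\infty)$ with $\|g\|>0$ which vanishes outside $[0,1]$, is nondecreasing on $(-\infty,t_0]$ and is nonincreasing on $[t_0,\infty)$ for some $t_0$. Its *width* is $\|g\|^2/\sup g^2$, and its *length* is that of the interval $\{g>0\}$. Our alternatives are

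$$H_A(h,\ell,E):=\big\{\text{bumps of width}\ge h,\ \text{length}\le\ell\ \text{and energy}\ge E\big\}.$$

Throughout, $L:=\log(1/h)$.

The benchmark for this class is the energy $2L$. A bump of width at least $h$ satisfies $\|g(\cdot+d)-g\|^2\le2|d|\,\|g\|^2/h$. So if it is known up to translation, a Bonferroni scan over a grid of mesh $h/L$ detects it at energy $2L+\omega L^{1/2}$ for any $\omega\to\infty$. Rectangular bumps show that the constant 2 cannot be lowered.

Our main result is that for $\ell=h^{1-\gamma}$, with fixed $\gamma\in(0,1]$, the critical energy for an unknown bump is $2\rho L$, where

$$(1.1)\qquad \rho=1+2\gamma\,C(\rho/\gamma).$$

Here $C(x)$ is the information that a monotone signal can carry per unit of logarithmic scale when it spends energy $x$ per unit. Multiplied by $L$, the equation says that half the energy must cover the entropy $L$ of the location plus the information in the two flanks, each of which extends over $\gamma L$ units of scale. We have no closed form for $C$, but we prove that $1+\gamma/4<\rho\le1+\gamma^{1/2}$. With unrestricted length, ignorance of the shape therefore raises the necessary sample size by more than a quarter and at most doubles it. We also determine the order of the loss when $\ell/h$ grows more slowly.

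The constant 2 is familiar for prescribed shapes; see also Arias-Castro, Donoho and Huo (2005), Chan and Walther (2013) and Datta and Sen (2021). Sharpnack (2018) analyses scans over a dictionary of smooth patterns. Davis and Monroe (1984) found a threshold for one signal spread over all scales, a drift proportional to $(x-t)^{-1/2}$ starting at a random time $t$.

For qualitative alternatives, the results known to us determine the threshold only up to constant factors. Wei, Wainwright and Guntuboyina (2019) treat convex cones, including the monotone cone, where no location has to be found. Bellec (2018) and Chatterjee and Lafferty (2019) give logarithmic bounds for unimodal least squares. Abdalla, Paouris and Vershynin (2026) and Zheng and Wang (2026) study the detection radius of general sets of directions. Bounds of this kind cannot decide whether adaptation to the shape is free, since the whole effect lies in the constant.

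Several tools are borrowed. The lower bound uses mixtures as in Ingster (1993), with a truncated second moment of the kind used for multiplicative chaos (Berestycki 2017). The upper bound rests on the optimality condition for capacity-achieving inputs (Gallager 1968), and its statistics are related to the growth-optimal e-values of Grünwald, de Heide and Koolen (2024). A similar division of energy between timing and content occurs in asynchronous communication (Chandar, Tchamkerten and Tse 2013).

The capacity and the test are defined in Section 2, and Section 3 states the optimality results. Section 4 describes the random bumps behind the lower bound. Section 5 treats monotonicity, convexity and tests with a fixed kernel. The proofs are collected in Section 6.

## 2 Definition of the test

Replacing $Y$ by $n^{1/2}Y$, we assume from now on that $n=1$. All results thus hold uniformly in $n$.

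### 2.1 Monotone vectors in Gaussian noise

Let $K_m:=\{\theta\in\mathbf R^m:\theta_1\ge\dots\ge\theta_m\ge0\}$, let $|\cdot|$ be the Euclidean norm, and let $Z$ be standard Gaussian in $\mathbf R^m$. For a distribution $\pi$ on $K_m$ with finite second moment, and $\theta\sim\pi$ independent of $Z$, put

$$\Lambda_\pi(y):=\int e^{\langle v,y\rangle-|v|^2/2}\,\pi(dv),\qquad E(\pi):=\mathbb E|\theta|^2,$$

$$I(\pi):=E(\pi)/2-\mathbb E\log\Lambda_\pi(\theta+Z).$$

Then $I(\pi)$ is the mutual information between $\theta$ and $\theta+Z$. We use its standard properties freely (Cover and Thomas 2006). In particular, by Jensen's inequality,

$$(2.1)\qquad I(\pi)\le E(\pi)/2-\mathbb E\,T(\theta+Z)\quad\text{whenever }\mathbb E\,e^{T(Z)}\le1 .$$

The capacity $C_m(E):=\sup\{I(\pi):E(\pi)\le E\}$ is concave and nondecreasing, and $0\le C_m(E)\le E/2$. Hence it is Lipschitz with constant $1/2$.

**Theorem 2.1** *For every $x\ge0$ the limit*

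$$C(x):=\lim_{m\to\infty}\frac{C_m(x\log m)}{\log m}$$

*exists, and $C(x)\le\big((1+4x)^{1/2}-1\big)/4$.*

The function $x-2C(x)$ is thus convex, nonnegative, unbounded and zero at the origin. It is strictly increasing where it is positive. Consequently (1.1) has a unique solution, which we denote by $\rho(\gamma)$.

We need two statistics on $\mathbf R^m$. Let $\Pi$ be the projection onto $K_m$. The law of $|\Pi Z|^2$ is a mixture of the laws $\chi^2_k$, weighted by the conic intrinsic volumes $v_k$ of $K_m$ (McCoy and Tropp 2014). These satisfy

$$\sum_kv_kz^k=\prod_{i=1}^m\Big(1+\frac{z-1}{2i}\Big)$$

(Kabluchko, Vysotsky and Zaporozhets 2017, Theorem 4.2). Taking $z=s^{-1/2}$ with $0<s<1$, we see that

$$Q_{m,s}(y):=\tfrac12(1-s)|\Pi y|^2-\tfrac12s^{-1/2}\log(em)$$

satisfies $\mathbb E\exp Q_{m,s}(Z)\le1$. Since $|\Pi y|^2=\max_{v\in K_m}(2\langle v,y\rangle-|v|^2)$, this statistic is nondecreasing in each coordinate, and for $\theta\in K_m$,

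$$(2.2)\qquad Q_{m,s}(\theta+Z)\ge(1-s)\big(|\theta|^2/2+\langle\theta,Z\rangle\big)-\tfrac12s^{-1/2}\log(em).$$

Together with (2.1), this gives

$$(2.3)\qquad C_m(E)\le\tfrac12sE+\tfrac12s^{-1/2}\log(em).$$

Next let $\pi_{m,s}$ maximize $I(\pi)-sE(\pi)/2$ over all distributions on $\{\theta\in K_m:|\theta|\le\log m\}$. It exists by weak compactness and continuity. Denote the maximum by $c_m(s)$ and set

$$S_{m,s}:=\max\big\{\log\Lambda_{\pi_{m,s}},\,Q_{m,s/2}\big\}-\log2 .$$

This statistic is also nondecreasing in each coordinate, and $\mathbb E\exp S_{m,s}(Z)\le1$.

### 2.2 Combining scales and locations

Extend $Y$ beyond $[0,1]$ by independent Brownian increments, so that the test below is randomized. The *standardized increment* over an interval is the increment divided by the square root of the interval's length.

For integers $b\ge3$, $m\ge1$ and $j\ge0$, consider the ring

$$R_j(t):=\{x:b^{-j-1}<|x-t|\le b^{-j}\}.$$

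Cut each of its two halves into $m$ cells of length $w_j:=b^{-j}(1-1/b)/m$. Let $Y^+_{j,t},Y^-_{j,t}\in\mathbf R^m$ list the standardized increments of $Y$ over the cells of the right and left half, ordered away from $t$.

Enumerate by $i=1,2,\dots$ the pairs $(m,s)$ with $m\ge5$ and rational $s\in(0,1)$, and use $b=\lfloor m/\log m\rfloor$ with each pair. The test $\phi^*$ rejects if

$$(2.4)\qquad\sum_{j=j_0}^{J-1}\big(S_{m,s}(Y^+_{j,t})+S_{m,s}(Y^-_{j,t})\big)>J\log b+\log(2^{i+2}J^3/\alpha)$$

for some $i$, some integers $0\le j_0<J$ and some $t\in b^{-J}\{1,\dots,b^J\}$. It also rejects if

$$(2.5)\qquad Q_{m,s}(V^+)+Q_{m,s}(V^-)>J\log2+\log(4J^4/\alpha)$$

for some $J\ge1$, some $m,1/s\in\{2,4,\dots,2^J\}$ and some $t\in2^{-J}\{1,\dots,2^J\}$. Here $V^\pm$ list the standardized increments over the first $m$ cells of length $2^{-J}$ on either side of $t$, again ordered away from $t$.

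All these statistics are monotone, so within $H_\le$ the rejection probability is largest at $f=0$. There, Markov's inequality bounds the probability for each of the two rules by $(\alpha/4)\sum_JJ^{-2}<\alpha/2$. Thus $\phi^*$ has level $\alpha\in(0,1)$ on $H_\le$. It depends on none of $h$, $\ell$ and $E$.

## 3 Optimality of the test

We say that $\phi^*$ *detects* a family $(H_h)$ of alternatives if

$$\lim_{h\downarrow0}\ \inf_{g\in H_h}\mathbb E_g\,\phi^*=1 .$$

The family is *undetectable* if arbitrary tests $\phi_h$ satisfy

$$\limsup_{h\downarrow0}\Big(\inf_{g\in H_h}\mathbb E_g\,\phi_h-\mathbb E_0\,\phi_h\Big)\le0 .$$

**Theorem 3.1** *Fix $\gamma\in(0,1]$ and $\lambda>0$, and let $H_h=H_A(h,h^{1-\gamma},2\lambda L)$.*

(a) *If $\lambda>\rho(\gamma)$, then $\phi^*$ detects $(H_h)$.*

(b) *If $\lambda<\rho(\gamma)$, then $(H_h)$ is undetectable.*

(c) *The constant satisfies $1+\gamma/4<\rho(\gamma)\le1+\gamma^{1/2}$.*

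The next theorem shows how the loss sets in.

**Theorem 3.2** *There is a universal constant $c>0$ with the following property. Let $r=r_h\in[1,L]$, let $\omega=\omega_h\to\infty$, and put $B:=L^{1/3}r^{2/3}$.*

(a) *The test $\phi^*$ detects $H_A(h,\,he^r,\,2L+10B+\omega L^{1/2})$.*

(b) *The family $H_A(h,\,he^r,\,2L+cB-\omega L^{1/2})$ is undetectable.*

The known-shape threshold $2L$ therefore persists to first order if and only if $\log(\ell/h)=o(L)$. Detection at energy $2L+\omega L^{1/2}$ for every $\omega\to\infty$ is possible if and only if $\log(\ell/h)=O(L^{1/4})$. In particular, $\phi^*$ attains the constant 2 for rescaled copies of each fixed bump. The two theorems together also show that $\rho(\gamma)-1$ has exact order $\gamma^{2/3}$ as $\gamma\downarrow0$.

**Remark.** By monotonicity, the upper bounds extend to every $f$ lying above a bump in the alternative. Dümbgen and Spokoiny admit all $f$ having a large inner product with their test signal. Our lower bounds apply a fortiori to such enlarged alternatives, but we claim no matching upper bound for them.

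## 4 A construction of undetectable bumps

The usual lower bound places the signal in one of $1/\ell$ disjoint windows, which accounts for only $(1-\gamma)L$ of the entropy of the location. To obtain all of $L$, the possible positions must overlap, while the shape is randomized at every scale. The following criterion does both.

**Theorem 4.1** *Let $m\ge1$ and $b\ge3$ be integers, $a>0$ and $\gamma\in(0,1]$. Let $\pi$ be a distribution on $K_m\cap[a,ab^{1/2}]^m$ with*

$$\gamma\big(E(\pi)-2I(\pi)\big)<\log b .$$

*Then $H_A(h,h^{1-\gamma},2\lambda L)$ is undetectable for every $\lambda<\gamma E(\pi)/\log b$.*

The bump is built by drawing an independent vector from $\pi$ for each half of each ring. The restriction to $[a,ab^{1/2}]$ makes the pieces fit together monotonically. A point mass has $I(\pi)=0$ and yields only $\lambda<1$, but two atoms already do better.

**Example.** Take $\gamma=1$, $m=1$, $b=38$ and $a=0.6$. Let $\theta$ equal $0.6$ or $3.6$ with probabilities $2/3$ and $1/3$, so that $E(\pi)=4.56$. Classify $\theta+Z-0.6$ by the cut points $1$, $1.7$ and $2.4$. To four decimals, the distributions of the class are as follows.

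| | class probabilities | entropy |
|---|---|---|
| $\theta=0.6$ | 0.8413, 0.1141, 0.0364, 0.0082 | 0.5529 |
| $\theta=3.6$ | 0.0228, 0.0741, 0.1775, 0.7257 | 0.8183 |
| mixture | 0.5685, 0.1007, 0.0834, 0.2474 | 1.1050 |

Grouping cannot increase information, so $I(\pi)>0.463$. Hence $E(\pi)-2I(\pi)<3.634<\log38$, and the theorem applies to all $\lambda<4.56/\log38=1.253\ldots$

## 5 Some further developments

### 5.1 Monotonicity and convexity

For bumps away from the boundary, the same thresholds apply to the other two hypotheses of Dümbgen and Spokoiny.

**Proposition 5.1** *Let the hypothesis be that $f$ is nondecreasing, or that $f$ is convex. Replace $H_A(h,\ell,E)$ by the set of all $f_o+g$, where $g\in H_A(h,\ell,E)$ vanishes outside $[1/4,3/4]$ and $f_o$ is constant or affine, respectively. Then Theorems 3.1 and 3.2 remain true with a modification of $\phi^*$ that has level $\alpha$ on this hypothesis.*

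### 5.2 Tests with a fixed kernel

Let $\psi$ have bounded variation and support in $[-1,1]$, with $\tau:=\|\psi\|>0$. The statistic of Dümbgen and Spokoiny (1998) is

$$\widetilde T(Y):=\sup_{0<u\le1/2,\ u\le t\le1-u}\frac{u^{-1/2}\int\psi((x-t)/u)\,dY(x)-\tau(2\log(1/u))^{1/2}}{D(u)},$$

where $D(u):=(\log(e/u))^{-1/2}\log\log(e^e/u)$. Their Theorem 2.1 gives $\widetilde T(W)<\infty$ almost surely. This statistic takes a maximum over scales, whereas (2.4) takes a sum. Against unknown shapes, the difference changes the order of the required energy.

**Proposition 5.2** *For each such $\psi$ and each $\gamma\in(0,1]$ there is an $\epsilon>0$ such that, for all real $d$,*

$$\limsup_{h\downarrow0}\ \inf_{g\in H_A(h,h^{1-\gamma},\epsilon L^2)}\mathbb P_g\{\widetilde T(Y)>d\}\le\mathbb P\{\widetilde T(W)\ge d\}.$$

## 6 Proofs

**Proof of Theorem 2.1.** Padding with zeros shows that $C_m$ is nondecreasing in $m$. Fix a large $m$, and put $N=\lceil\log m\rceil$ and $b=\lfloor m/N\rfloor$. Given $M$, let $J\ge1$ be minimal with $M\le Nb^J$.

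Regard $\theta\in K_M$ as the function $\theta(u)=\theta_{\lceil u\rceil}$ on $(0,\infty)$, vanishing beyond $M$. Cut $(0,Nb]$ into unit cells, and cut $(Nb^j,Nb^{j+1}]$ into cells of length $b^j$ for $1\le j<J$. Each of these $J$ blocks has at most $m$ cells. The projection $P$ that averages over cells satisfies $P\theta(u)\ge\theta((1+1/N)u)$. Hence

$$|\theta-P\theta|^2=|\theta|^2-|P\theta|^2\le|\theta|^2/N .$$

In orthonormal coordinates, the restriction of $P\theta$ to a block is a nonnegative, nonincreasing vector. Mutual information is subadditive over orthogonal components, since their noises are independent. With the concavity of $C_m$, this gives

$$C_M(E)\le J\,C_m(E/J)+E/(2N).$$

Therefore

$$\limsup_{M\to\infty}\frac{C_M(x\log M)}{\log M}\le\frac{C_m(x\log m)}{\log b}+\frac x{2N}.$$

As $m\to\infty$ we have $\log b\sim\log m$. Taking the lower limit in $m$ proves that $C(x)$ exists.

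For the inequality, we bound information by prediction error, as in Duncan (1970). Fix $a>0$ and an integer $N\ge1$. Repeat each coordinate of $\theta\in K_m$ exactly $N$ times and divide by $N^{1/2}$. This preserves energy and information. The new vector, again called $\theta$, is a nonnegative combination of the vectors $e_u:=(1\{i\le u\})_{i\le Nm}$ with $u\ge N$. Put

$$\widehat\theta_i(y):=\sum_{j>i}\Big(\Big(\frac i{j-1}\Big)^a-\Big(\frac ij\Big)^a\Big)y_j,\qquad T(y):=\sum_i\big(\widehat\theta_iy_i-\widehat\theta_i^2/2\big).$$

Integrating successively over $Z_1,Z_2,\dots$ gives $\mathbb E\,e^{T(Z)}=1$. So (2.1) yields $2I(\pi)\le\mathbb E|\theta-\widehat\theta(\theta+Z)|^2$.

By the Cauchy–Schwarz inequality,

$$\operatorname{Var}\widehat\theta_i(Z)\le\int_i^\infty a^2i^{2a}y^{-2a-2}\,dy=\frac{a^2}{(2a+1)\,i}.$$

The bias vector $d_u:=e_u-\widehat\theta(e_u)$ has coordinates $(i/u)^a1\{i\le u\}$. For $N\le u\le v$, therefore,

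$$\langle d_u,d_v\rangle\le\frac u{2a+1}+1\le\Big(\frac1{2a+1}+\frac1N\Big)\langle e_u,e_v\rangle .$$

Since the coefficients of $\theta$ are nonnegative, it follows that

$$2C_m(E)\le\Big(\frac1{2a+1}+\frac1N\Big)E+\frac{a^2}{2a+1}\log(eNm).$$

Let $m\to\infty$ and then $N\to\infty$ to get $2C(x)\le(x+a^2)/(2a+1)$. For $x>0$, the choice $a^2+a=x$ gives $C(x)\le a/2$, which is the assertion. □

The upper bound in Theorem 3.1 depends on the following property of $S_{m,s}$.

**Lemma 6.1** *Fix $s\in(0,1)$ and let $m$ be sufficiently large. For each $\theta\in K_m$ there is a function $\xi$ of $Z$ such that $\xi\le S_{m,s}(\theta+Z)$ and*

$$\mathbb E\,\xi\ge(1-s)|\theta|^2/2-c_m(s)-\log2,\qquad\operatorname{Var}\xi\le(\log m)^2+|\theta|^2 .$$

**Proof of Lemma 6.1.** Suppose first that $|\theta|\le\log m$. The distribution $\pi=\pi_{m,s}$ maximizes

$$(1-s)E(\pi)/2-\mathbb E\,\Lambda_\pi(Z)\log\Lambda_\pi(Z),$$

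with value $c_m(s)$. The right derivative along $(1-u)\pi+u\delta_\theta$ at $u=0$ is therefore nonpositive. The supports are bounded, so we may differentiate under the expectation, and we obtain

$$(1-s)|\theta|^2/2-\mathbb E\log\Lambda_\pi(\theta+Z)\le c_m(s).$$

Take $\xi=\log\Lambda_\pi(\theta+Z)-\log2$. The gradient of $\log\Lambda_\pi$ is a posterior mean and has norm at most $\log m$. The Gaussian Poincaré inequality gives the variance bound.

If $|\theta|>\log m$, let $\xi+\log2$ be the right side of (2.2) with $s/2$ in place of $s$. Its variance is at most $|\theta|^2$. The bound on the mean holds because $c_m(s)\ge0$ and $s(\log m)^2/4\ge(s/2)^{-1/2}\log(em)/2$ for large $m$. □

**Proof of Theorem 3.1 (a).** Put $x=\lambda/\gamma$, so that $\lambda-2\gamma C(x)>1$. Let $s_0/2$ be the slope of a supporting line of $C$ at $x$. Then $0\le s_0\le2C(x)/x<1$. Choose a rational $s\in(s_0,1)$ with

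$$\lambda-2\gamma C(x)-(s-s_0)\lambda>1 .$$

By (2.3) with $s/2$, the quantity $C_m(y\log m)/\log m-sy/2$ is negative for $y$ outside a bounded interval that does not depend on $m$. On that interval it converges uniformly, by the Lipschitz property. Hence

$$\limsup_{m\to\infty}\frac{c_m(s)}{\log m}\le\sup_{y\ge0}\big(C(y)-sy/2\big)\le C(x)-s_0x/2 .$$

We can thus fix $m$ so large that Lemma 6.1 applies and, with $b=\lfloor m/\log m\rfloor$ and $\beta:=1+b/m\le2$,

$$(6.1)\qquad\frac{(1-s)\lambda}\beta>1+\frac{2\gamma(c_m(s)+\log2)}{\log b}.$$

Let $g\in H_h$ have mode $t_0$. Take

$$j_0=\lfloor(1-\gamma)L/\log b\rfloor,\qquad J=\lceil(L+\log L)/\log b\rceil,$$

and a grid point $t$ with $|t-t_0|\le\delta:=b^{-J}\le h/L$. For $j<J$, the mean $\theta_j^\pm$ of $Y^\pm_{j,t}$ belongs to $K_m$.

If $\delta<u\le b^{-j_0}$, the cell containing $t\pm u$ has length at most $ub/m$. The average of $g$ over that cell is therefore at least $g(t_0\pm(\beta u+\delta))$. As $b^{-j_0}\ge h^{1-\gamma}$, we conclude that

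$$E':=\sum_{j=j_0}^{J-1}\big(|\theta_j^+|^2+|\theta_j^-|^2\big)\ge\frac1\beta\int_{|y-t_0|>3\delta}g(y)^2\,dy\ge\frac{1-6/L}\beta\,\|g\|^2 .$$

By Lemma 6.1, the left side of (2.4) dominates a sum of independent variables with variance at most $E'+O(L)$ and mean at least

$$(1-s)E'/2-2(J-j_0)(c_m(s)+\log2).$$

The right side of (2.4) is $L+O(\log L)$, and $J-j_0\sim\gamma L/\log b$. By (6.1), the mean exceeds the right side by at least $\epsilon E'$ for small $h$, where $\epsilon>0$ does not depend on $g$. Chebyshev's inequality shows that the acceptance probability is $O(1/L)$, uniformly in $g$. □

**Proof of Theorem 3.2 (a).** We may assume $\omega=o(L^{1/2})$. Choose $J$ with $\delta:=2^{-J}\in(h/(2L),h/L]$, and let $P$ average over the dyadic cells of length $\delta$.

The cell averages of a bump $g$ form a unimodal sequence, because the average over a cell containing $t_0$ is at least the smaller of the two neighbouring averages. Since $g$ has total variation $2\sup g$, we have $\|g-Pg\|^2\le2\delta\sup g^2$. Hence

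$$E':=\|Pg\|^2\ge(1-2/L)\|g\|^2 .$$

Let $t$ be the right endpoint of a cell with maximal average. Let $m$ be the least power of two with $m\ge\min\{he^r/\delta+1,\,2^J\}$. Then the means of $V^\pm$ lie in $K_m$ and have total energy $E'$, and $\log(em)\le r+O(\log L)$. Choose a power $s$ of $1/2$ with

$$(r/L)^{2/3}/4<s\le(r/L)^{2/3}/2 .$$

It is admissible in (2.5) for small $h$, and $s^{-1/2}\log(em)\le2B+o(L^{1/2})$.

By (2.2), there is a standard Gaussian $U$ such that (2.5) holds whenever

$$(1-s)\big(E'/2+E'^{1/2}U\big)>L+2B+o(L^{1/2}).$$

Now $(L+2B)/(1-s)\le L+2sL+4B\le L+5B$, while $E'\ge2L+10B+\omega L^{1/2}-O(1)$. Since $B\le L$, the probability of this event tends to one uniformly. □

**Proof of Theorem 4.1.** Put $\mu:=E(\pi)-2I(\pi)\ge0$ and

$$j_0=\Big\lceil\frac{(1-\gamma)L+L^{1/2}}{\log b}\Big\rceil,\qquad J=\Big\lfloor\frac L{\log b}\Big\rfloor .$$

Then $j_0\to\infty$, $J-j_0\sim\gamma L/\log b$, and $j-j_0\le\gamma j$ for $j\le J$.

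*The prior.* Draw $t$ uniformly from $[1/3,2/3]$, and independently draw $\theta_j^\pm\sim\pi$ for $j_0\le j<J$. Let $g$ equal $w_j^{-1/2}\theta^\pm_{j,i}$ on the $i$-th cell of the corresponding half of $R_j(t)$. Let it equal $aw_J^{-1/2}$ on the central interval $[t-b^{-J},t+b^{-J}]$, and zero elsewhere.

The values of $g$ on $R_j(t)$ lie in $[aw_j^{-1/2},aw_{j+1}^{-1/2}]$, so $g$ is a bump. For small $h$ it vanishes outside $[1/4,3/4]$, its width is at least $2b^{-J}\ge h$, and its length is $2b^{-j_0}\le h^{1-\gamma}$. The energy of the central interval does not depend on $h$. By the law of large numbers, $\|g\|^2/(2L)\to\gamma E(\pi)/\log b$ in probability. Thus the prior probability of the alternative tends to one. It remains to show that the likelihood ratio of the mixture tends to one in $L^1(\mathbb P_0)$.

Given $t$, the likelihood ratio is $\Lambda_t=\prod_{j=j_0}^JF_{j,t}$, where

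$$F_{j,t}=\Lambda_\pi(Y^+_{j,t})\,\Lambda_\pi(Y^-_{j,t})\quad\text{for }j<J,$$

and $F_{J,t}$ is the likelihood ratio of the central interval. Set $F_{j,t}=1$ for all other $j$. Under $\mathbb P_0$ each factor has mean one, and factors belonging to disjoint regions are independent.

*Truncation.* Choose $\epsilon>0$ with $\gamma\mu+5\epsilon<\log b$. Let $G_t$ be the event that

$$\Big|\sum_{i=j_0}^j\log F_{i,t}-(j-j_0)\mu\Big|\le\epsilon j\quad\text{for }j_0\le j\le J .$$

Under $\Lambda_t\,d\mathbb P_0$, the variables $\log F_{i,t}$ with $j_0\le i<J$ are independent and identically distributed with mean $\mu$, and $\log F_{J,t}$ has a fixed Gaussian law. As $j_0\to\infty$, the strong law gives $\mathbb E_0\Lambda_t1_{G_t}\to1$. This expectation does not depend on $t$. So it suffices to prove that

$$\operatorname{Var}_0\int_{1/3}^{2/3}\Lambda_t1_{G_t}\,dt\to0 .$$

On $G_t$ we have, for all $j\ge0$,

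$$(6.2)\qquad\prod_{i\le j}F_{i,t}\le e^{(\gamma\mu+\epsilon)j},\qquad F_{j,t}\le e^{\mu+2\epsilon j}.$$

*The variance.* Points with $|t-t'|>2b^{-j_0}$ give independent terms. Otherwise, for $t\ne t'$, let $j\ge j_0$ satisfy $2b^{-j-1}<|t-t'|\le2b^{-j}$. In the product $\Lambda_t1_{G_t}\Lambda_{t'}1_{G_{t'}}$, bound

$$\prod_{i\le j+1}F_{i,t},\qquad F_{j-1,t'},\qquad F_{j,t'}$$

by (6.2), and then drop the indicators.

Any remaining factors of $\Lambda_t$ depend only on increments within distance $b^{-j-2}$ of $t$. Since $b\ge3$, this neighbourhood lies in $R_{j-1}(t')\cup R_j(t')$. All remaining factors are therefore independent, and their product has mean one. Thus the covariance is $O(e^{(\gamma\mu+5\epsilon)j})$.

The pairs $(t,t')$ belonging to $j$ have measure $O(b^{-j})$. The variance is consequently at most a constant times

$$\sum_{j\ge j_0}b^{-j}e^{(\gamma\mu+5\epsilon)j}\to0 .\qquad\square$$

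**Proof of Theorem 3.1 (b).** Choose $x$ with $\lambda<\gamma x<\rho(\gamma)$, so that $\gamma(x-2C(x))<1$. By Theorem 4.1 it suffices to find, as $m\to\infty$, distributions $\pi$ on $K_m\cap[a,ab^{1/2}]^m$ with

$$(6.3)\qquad\log b\sim\log m,\quad E(\pi)\sim x\log m,\quad I(\pi)\ge(C(x)-o(1))\log m .$$

Start with $\pi_0$ such that $E(\pi_0)\le x\log m$ and $I(\pi_0)\ge C_m(x\log m)-1$. Then $\eta:=\pi_0\{|\theta|>\log m\}\le x/\log m$. Let $\pi_1$ be $\pi_0$ conditioned on $|\theta|\le\log m$, so that $E(\pi_1)\le x\log m$. The chain rule gives

$$I(\pi_0)\le\log2+I(\pi_1)+\eta\,C_m(\eta^{-1}x\log m),$$

where the last term is zero if $\eta=0$. By (2.3), that term is at most $(sx/2)\log m+O(1)$ for every fixed $s$, so it is $o(\log m)$.

Translations do not change information. Add to the first coordinate a constant in $[0,(x\log m)^{1/2}]$ that makes the mean energy exactly $x\log m$. Then add the unit vector $m^{-1/2}(1,\dots,1)$. For large $m$, the resulting distribution is carried by $K_m\cap[m^{-1/2},3\log m]^m$. It satisfies (6.3) with $a=m^{-1/2}$ and $b=\lceil9m(\log m)^2\rceil$. □

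**Proof of Theorem 3.1 (c).** At $x=\gamma^{-1}+\gamma^{-1/2}$, Theorem 2.1 gives $x-2C(x)\ge1/\gamma$. Hence $\rho(\gamma)\le\gamma x=1+\gamma^{1/2}$.

Part (a) and the example in Section 4 imply $\rho(1)>5/4$. Since $\rho(\gamma)/\gamma$ solves $x-2C(x)=1/\gamma$, it is at least $\rho(1)$. Therefore

$$\rho(\gamma)\ge1+2\gamma C(\rho(1))=1+\gamma(\rho(1)-1)>1+\gamma/4 .\qquad\square$$

**Proof of Theorem 3.2 (b).** Let $I_0\in(0,\log2)$ be the mutual information between a fair sign and its sum with a standard Gaussian variable. Put $\gamma_0=(I_0/8)^3$, $c=\gamma_0/2$ and $E=2L+cB-\omega L^{1/2}$. We may assume $\omega=o(L^{1/2})$. By passing to subsequences, we may treat three ranges of $r$ separately.

If $r\ge\gamma_0L$, the claim follows from Theorem 3.1 with $\gamma=\gamma_0$ and $\lambda=1+\gamma_0/4$.

In the other two ranges we place a signal in one of $M$ disjoint windows in $[1/4,3/4]$, chosen uniformly. Let $\Lambda$ be the likelihood ratio for one window. It suffices that, under the corresponding alternative,

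$$(6.4)\qquad\mathbb P\{\log\Lambda\le\log M-L^{1/2}\}\to1 .$$

Indeed, restrict each of the $M$ likelihood ratios to its event in (6.4). Under $\mathbb P_0$, their average then has mean tending to one and variance at most $\exp(-L^{1/2})$.

If $r\le L^{1/4}$, then $B\le L^{1/2}$. Use a rectangular bump of length $h$ and energy $E$, with $M=\lfloor1/(2h)\rfloor$. Here $\log\Lambda$ is Gaussian with mean $E/2$ and variance $E$, so (6.4) holds.

Finally let $L^{1/4}<r<\gamma_0L$. Put $N=\lfloor B/4\rfloor$ and define $A>0$ by $N(A^2+1)=E+\omega L^{1/2}/2$. Take adjacent cells of lengths $h\exp(ir/(2N))$, $0\le i<N$. Their total length is at most $hNe^{r/2}\le he^r$ for small $h$. On each cell let $g$ equal $A\pm1$ divided by the square root of the cell's length, with independent fair signs.

With $y:=(L/r)^{1/3}\ge2$ we have $A^2+1\ge(8-o(1))y^2$. Hence $A-1\ge2y\ge8N/r$, and

$$(A+1)/(A-1)\le\exp(r/(4N)).$$

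So $g$ is nonincreasing on its support, and it is a bump of width at least $h$. Its energy is $N(A^2+1)+O_p(L^{1/2})$, which exceeds $E$ with probability tending to one.

In terms of the standardized increments $X_i$ over the cells,

$$\log\Lambda=\sum_i\big(AX_i-(A^2+1)/2+\log\cosh(X_i-A)\big).$$

Under the alternative this has variance $O(L)$ and mean $L+cB/2-\omega L^{1/2}/4-NI_0$. For $M=\lfloor e^{-r}/(2h)\rfloor$ we have $\log M\ge L-r-2$. Since $r\le\gamma_0^{1/3}B=I_0B/8$ and $c\le I_0/4$, condition (6.4) follows from Chebyshev's inequality. □

**Proof of Proposition 5.1.** The lower bounds used only the null function and bumps supported in $[1/4,3/4]$, so they carry over.

Let $A_-$ and $A_+$ be the averages of $f$ over $[0,1/4]$ and $[3/4,1]$. For monotonicity put $p\equiv A_+$. For convexity let $p$ be affine with $p(1/8)=A_-$ and $p(7/8)=A_+$. Under the hypothesis, $f\le p$ on $[1/4,3/4]$. Under the alternative, $p=f_o$.

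Define $\widehat p$ by replacing $A_\pm$ with their Gaussian upper confidence bounds of level $1-\alpha/4$. Apply $\phi^*$ at level $\alpha/2$ to the increments $dY-\widehat p\,dx$ on $[1/4,3/4]$, with fresh noise elsewhere. Since $\widehat p$ is independent of the noise used in this step, the overall level is at most $\alpha$.

Under the alternative, the new drift is $g+v$ with $v=(p-\widehat p)1_{[1/4,3/4]}$, and the law of $v$ is fixed. Given $v$, the Cauchy–Schwarz inequality bounds the acceptance probability by

$$\big(e^{\|v\|^2}\,\mathbb E_g(1-\phi^*)\big)^{1/2}.$$

The upper bounds follow by bounded convergence. □

**Proof of Proposition 5.2.** Let $\ell=h^{1-\gamma/2}$ and $A=\eta L^{1/2}$ with a small $\eta>0$. Put

$$g(x)=A\,(h+x-1/2)^{-1/2}\,1\{1/2\le x\le1/2+\ell\}.$$

Its energy is $A^2\log(1+\ell/h)\ge\eta^2\gamma L^2/2$, and its width is $h\log(1+\ell/h)\ge h$ for small $h$. At bandwidth $u$, its contribution to the numerator of $\widetilde T$ is at most

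$$3A\sup|\psi|\cdot\min\{1,\,(u/h)^{1/2},\,(\ell/u)^{1/2}\}.$$

After division by $D(u)$, this tends to zero uniformly in $u\notin[h^2,h^{1/4}]$. Windows that miss the support of $g$ are unaffected.

The remaining windows lie in one interval of length $5h^{1/4}$. By Brownian scaling, the finiteness of $\widetilde T(W)$ and the boundedness of $D$, their noise terms are uniformly at most

$$\tau\big(2\log(5h^{1/4}/u)\big)^{1/2}+O_p(1)\le\tau(2\log(1/u))^{1/2}-\tau L^{1/2}/10+O_p(1).$$

For small $\eta$, the supremum over these windows therefore tends to $-\infty$ in probability. Hence $\widetilde T(Y)\le\widetilde T(W)+o_p(1)$, which proves the claim with $\epsilon=\eta^2\gamma/2$. □

## References

Abdalla, P., G. Paouris and R. Vershynin (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Arias-Castro, E., D.L. Donoho and X. Huo (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* **51**, 2402–2425.

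Bellec, P.C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* **46**, 745–780.

Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos. *Electron. Commun. Probab.* **22**, no. 27.

Chan, H.P. and G. Walther (2013). Detection with the scan and the average likelihood ratio. *Statist. Sinica* **23**, 409–428.

Chandar, V., A. Tchamkerten and D. Tse (2013). Asynchronous capacity per unit cost. *IEEE Trans. Inform. Theory* **59**, 1213–1226.

Chatterjee, S. and J. Lafferty (2019). Adaptive risk bounds in unimodal regression. *Bernoulli* **25**, 1–25.

Cover, T.M. and J.A. Thomas (2006). *Elements of Information Theory*, 2nd ed. Wiley, Hoboken.

Datta, P. and B. Sen (2021). Optimal inference with a multidimensional multiscale statistic. *Electron. J. Statist.* **15**, 5203–5244.

Davis, B. and I. Monroe (1984). Randomly started signals with white noise. *Ann. Probab.* **12**, 922–925.

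Dümbgen, L. and V.G. Spokoiny (1998). Optimal nonparametric testing of qualitative hypotheses. Preprint.

Dümbgen, L. and V.G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124–152.

Duncan, T.E. (1970). On the calculation of mutual information. *SIAM J. Appl. Math.* **19**, 215–220.

Gallager, R.G. (1968). *Information Theory and Reliable Communication.* Wiley, New York.

Grünwald, P., R. de Heide and W. Koolen (2024). Safe testing. *J. Roy. Statist. Soc. Ser. B* **86**, 1091–1128.

Ingster, Y.I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* **2**, 85–114, 171–189, 249–268.

Kabluchko, Z., V. Vysotsky and D. Zaporozhets (2017). Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. *Geom. Funct. Anal.* **27**, 880–918.

McCoy, M.B. and J.A. Tropp (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* **51**, 926–963.

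Sharpnack, J. (2018). Learning patterns for detection with multiscale scan statistics. *Proc. Mach. Learn. Res.* **75**, 950–969.

Wei, Y., M.J. Wainwright and A. Guntuboyina (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Ann. Statist.* **47**, 994–1024.

Zheng, Z. and Y. Wang (2026). Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.
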